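# Blind Demixing of QAM Signals at the Pilot Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind demixing recovers $s$ messages of length $N$, sent through unknown $K$-tap channels, from one received block of length $L$. Existing guarantees treat the messages as arbitrary complex vectors and therefore need $L\ge s(N+K-1)$. We show that for QAM messages the threshold is essentially $sK$, the length that pilots alone would occupy, and that it is reached in polynomial time. For Hadamard-type encoders with random signs, under a mild condition on the messages and $L\gtrsim (N+K)\log L$, decoding succeeds at $L=sK+O((1+N/K)\log L)$ and identifiability fails at $L=sK-O(\log L)$. For finely quantized Gaussian encoders the threshold is exactly $L=sK+1$. The decoder uses lattice reduction to extract the whole signal space from the single observed vector. The main technical step is a large-deviation bound for the rank of block Krylov matrices with random signs. The tolerated noise is exponentially small in a polynomial of the problem size.

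## I. Introduction

Machine-type uplinks carry short packets from many devices, and learning the channels can cost more than sending the data. If $s$ users reach a base station through channels with $K$ taps each, training takes $sK$ samples. Blind demixing [2] dispenses with training and estimates messages and channels together. However, if the $N$ entries of each message are arbitrary complex numbers, a dimension count still forces $L\ge s(N+K-1)$.

Dong, Yang and Shi [1] specialized blind demixing to an OFDM system with QAM messages and sign-randomized Hadamard encoders. Their algorithms ignore the alphabet, and their theorem assumes Gaussian encoders. Yet the two design choices together have an arithmetic consequence. After scaling, every transmitted sample is an algebraic integer, and the only generic numbers in the received signal are the channel taps. How short can the block be in such a system?

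We show that the answer is essentially $sK$. In the high-precision regime, a block carries about $L/K$ users rather than $L/(N+K-1)$.

### A. Related Works

*1) Convex and non-convex blind demixing.* For Gaussian encoders, nuclear norm minimization [2] succeeds when $L\gtrsim s(K\log K+\mu_h^2N)\log^3L$, where $\mu_h$ is the channel incoherence [3]. The gradient methods of [1], [4], [5] have guarantees quadratic in $s$, as does the recent method of [7] for sign modulation in time. Hadamard-type encoders were tested numerically in [1], [4], [6]. All of these works use continuous message models and are subject to the dimension count.

*2) Finite alphabets and lattice reduction.* Finite alphabets have long been used to separate instantaneous mixtures [8], [9]. Lattice reduction [11] solves several nearly noiseless inference problems with very few samples [15], [16]. Our first decoding stage adapts the orthogonal lattice attack of Nguyen and Stern [13], see also [14], with an analysis in the style of Frieze [12]. Our second stage is a subspace test of the kind used in multichannel identification [10].

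*3) Random Krylov matrices.* Block Krylov matrices with generic starting blocks have full rank [17], [18]. Those arguments need continuous or large alphabets, whereas Hadamard-type encoders supply only signs. Our analysis combines Odlyzko's counting observation [20] with the degree filtration used in matrix Padé approximation [19]. The resulting moment recursion resembles the duality for $q$-TASEP [21].

### B. Contributions

1. We give a polynomial-time decoder that operates below the dimension count and needs no channel incoherence assumption.
2. For Hadamard-type encoders we locate the threshold within an additive $O((1+N/K)\log L)$.
3. For quantized Gaussian encoders we locate it exactly.

### C. Organization and Notations

Section II gives the model, Section III the decoder, and Section IV the theorems. Section V concludes, and the proofs are in the appendices.

Logarithms are binary, $L\ge2$, and $\|\cdot\|$ is the Euclidean norm. The letters $C,C_0,C_1,C_2$ denote absolute constants. Entries of messages and columns of encoders are indexed from $0$.

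## II. System Model and Problem Formulation

### A. System Model

Let $\mathcal Q=\{a+\mathrm ib: a,b\text{ odd},\ |a|,|b|<\sqrt M\}$ be the square $M$-QAM constellation, $M\ge4$. User $k$ sends $q_k\in\mathcal Q^N$. As suggested in [1], one entry is a known reference symbol, which we take to be entry $0$.

Put $z_l=e^{2\pi\mathrm il/L}$ and $Z=\mathrm{diag}(z_1,\dots,z_L)$. After removal of the cyclic prefix and a DFT, the received block is
$$
y=\sum_{k=1}^s\sum_{j=0}^{K-1}h_{kj}Z^jA_kq_k+e=Uh+e. \tag{1}
$$
Here $A_k\in\mathbb C^{L\times N}$ is a known encoder, $e$ is noise, and $U$ is the $L\times sK$ matrix with columns $Z^jA_kq_k$. We consider two families of encoders.

- **Hadamard-type.** $A_k=D_kG$ with $G=H\Omega$. The matrix $H$ consists of any $N$ columns of a real Hadamard matrix of order $L$, and $\Omega=(\omega^{ra})_{0\le r,a<N}$ with $\omega=e^{2\pi\mathrm i/N}$. The $D_k$ are diagonal with independent uniform signs $\epsilon_{kl}$. This is the model of [1], up to scaling and reversal of the subcarrier order.
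- **$b$-bit Gaussian.** The entries of the $A_k$ are independent copies of $2^b\mathcal{CN}(0,1)$, rounded to the nearest point of $\mathbb Z[\mathrm i]$.

The channel $h$ is independent of the encoders and messages. We assume only that each tap, given the other taps, has a density on $\mathbb C$ bounded by a known $\rho\ge1$. This covers nondegenerate Rayleigh and Rician fading with unequal powers.

### B. Problem Analysis

Define the *signal space* and the *candidate spaces* by
$$
V=\mathrm{range}(U),\qquad S_k=\{x\in\mathbb C^N: Z^jA_kx\in V\text{ for }0\le j<K\}.
$$
Clearly $q_k\in S_k$.

If two message tuples both have $V=\mathbb C^L$, then each explains every $y$ exactly. No decoder can then be correct on both for almost every channel, even without noise. This is the sense in which we say that identifiability fails.

If $V\ne\mathbb C^L$, then $V$ is a proper subspace defined over a number field, and $Uh$ is a generic point of it. We recover $V$ from the integer relations satisfied by this point, and then recover $q_k$ from $S_k$.

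## III. Lattice Decoding Algorithm

### A. Ingredients

Let $Q=\mathrm{lcm}(4,N,L)$, $\zeta=e^{2\pi\mathrm i/Q}$, $\nu=[\mathbb Q(\zeta):\mathbb Q]$ and $n=\nu L$. The entries of $U$ lie in $\mathbb Z[\zeta]$. Their Galois conjugates have modulus at most $R$, where $R=N^2M$ for Hadamard-type encoders and $R=NM\max_{k,l,a}\lceil|(A_k)_{la}|\rceil$ for Gaussian encoders.

For $\delta\in(0,1)$, set
$$
Y=3n2^n(n^2R)^n,\qquad W=\lceil2\rho/\delta\rceil(3nYR)^{2n}.
$$
For $a=(a_{lr})\in\mathbb Z^n$, let $c(a)\in\mathbb Z[\zeta]^L$ have entries $\sum_{r=0}^{\nu-1}a_{lr}\zeta^r$.

### B. The Decoder

**Algorithm 1.**

1. Choose $\tilde y_{lr}\in\mathbb Z[\mathrm i]$ within distance $1$ of $W\zeta^ry_l$. Compute an LLL-reduced basis of the lattice of vectors $v(a)=(a,\sum_{l,r}a_{lr}\tilde y_{lr})$, $a\in\mathbb Z^n$.
2. Let $\hat V$ be the common kernel of the forms $c(a)^{\mathsf T}$, over the basis vectors with $\|v(a)\|\le Y$.
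3. For each $k$, compute an LLL-reduced basis of $S_k\cap\mathbb Z[\mathrm i]^N$, using $\hat V$ for $V$. Rescale its first vector to match the reference symbol, and output the result.
4. Form $U$ from the decoded messages and estimate $h$ by least squares.

**Proposition 1.** *Fix the encoders and messages. Suppose that*
$$
\text{for each }k,\text{ every }x\in S_k\cap\mathbb Z[\mathrm i]^N\text{ with }\|x\|\le2^NNM\text{ lies in }\mathbb Cq_k. \tag{2}
$$
*Then, with probability at least $1-\delta$ over $h$, Algorithm 1 returns all messages for every noise vector with $\|e\|_\infty\le1/W$.*

*Proof.* See Appendix A. ∎

### C. Computational Complexity Analysis

We have $n\le4NL^2$ and $\log W=O(n^2\log(nR)+\log(\rho/\delta))$. LLL reduction takes polynomial time [11]. Expanding in powers of $\zeta$ exhibits each lattice in Step 3 as the kernel of an integer matrix of polynomial size, so a basis can be found in polynomial time [22]. The running time is thus polynomial in $s,K,N,L,\log R,\log(\rho/\delta)$ and the bit length of $\tilde y$.

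## IV. Main Results

We say that Algorithm 1 *succeeds* if it returns all messages whenever $\|e\|_\infty\le1/W$, and $U$ has full column rank. The channels are then exact when $e=0$.

Hadamard-type codewords can have zero entries. For example, on a row $(1,1,-1,-1,1,1,\dots)$ of $H$, a random QAM message gives zero with probability $1/M$. Call user $k$ *silent* on subcarrier $l$ if $(Gq_k)_l=0$.

**Definition 1.** The messages are *regular* if at most $L/2$ subcarriers have a silent user, and no subcarrier has more than $0.3\max\{s,L/K\}$ silent users.

**Theorem 1.** *There are constants $C_0,C_1$ such that the following holds for Hadamard-type encoders, $M\le2^L$, $L\ge C_1(N+K)\log L$, and any fixed regular messages.*

1. *If*
$$
L\ge sK+C_0\,(1+N/K)\log L,
$$
*then Algorithm 1 succeeds with probability at least $1-L^{-10}-\delta$.*
2. *If $L\le sK-C_0\log L$, then $V=\mathbb C^L$ with probability at least $1-L^{-10}$.*

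*Proof.* See Appendices B and C. ∎

Regularity is typical when $N$ is a power of two, as is usual in OFDM.

**Proposition 2.** *Let $N\ge8$ be a power of two, and let the non-reference symbols be independent and uniform on $\mathcal Q$. For every choice of $H$, the messages are regular with probability at least $1-Le^{-L/(200K)}-sL2^{-N/8}$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Consider $b$-bit Gaussian encoders and any fixed messages. Suppose that*

- *$N\le K+1$ and $b\ge C\log(L/\delta)$, or*
- *$N$ is arbitrary and $b\ge C(N^2+N\log M+\log(L/\delta))$.*

*If $L\ge sK+1$, then Algorithm 1 succeeds with probability at least $1-2\delta$. If $L\le sK$, then $V=\mathbb C^L$ with probability at least $1-\delta$.*

*Proof.* See Appendix E. ∎

The Gaussian phase-transition experiment of [1] uses $N=K=50$ and $L=1000$. At these dimensions the continuous model admits at most $10$ users. By Theorem 2, the limit for QAM messages and quantized encoders is exactly $19$.

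**Remark.** The noise level $1/W$ is far too small for a practical receiver. Some growth of the SNR is unavoidable. With uniform symbols and white Gaussian noise, Fano's inequality shows that error probability at most $1/2$ requires
$$
L\log(1+\mathrm{SNR})\ge\tfrac12s(N-1)\log M-1,
$$
even if the channels are known. At $L\approx sK$, the SNR must therefore be exponential in $N/K$. We do not claim that $W$ is close to optimal.

## V. Conclusion and Future Work

With QAM messages and sufficiently precise observations, blind demixing can be solved in polynomial time from barely more samples than there are channel taps. This holds even when the only randomness in the encoders is one sign per user and subcarrier. It remains open whether $sK+1$ samples suffice for Hadamard-type encoders, and how much of the gain survives at moderate SNR.

## Appendix A: Proof of Proposition 1

We use [11, Proposition 1.12]. If a lattice of rank $n$ contains $r$ independent vectors of norm at most $B$, then the first $r$ vectors of a reduced basis have norm at most $2^{(n-1)/2}B$.

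Let $\Lambda=\{a\in\mathbb Z^n:c(a)^{\mathsf T}U=0\}$. The trace form of $\mathbb Q(\zeta)$ is nondegenerate, so $\Lambda$ is the kernel of the integer matrix with entries $\mathrm{Tr}(\zeta^{r+r'}U_{lj})$. These entries have modulus at most $\nu R$. By Cramer's rule and Hadamard's inequality, $\Lambda$ contains $\mathrm{rank}\,\Lambda$ independent vectors of norm at most $(n^2R)^n$.

If $\|e\|_\infty\le1/W$, the last coordinate of $v(a)$ differs from $Wc(a)^{\mathsf T}Uh$ by at most $2n\|a\|$. Hence $\|v(a)\|\le3n\|a\|$ on $\Lambda$, and the first $\mathrm{rank}\,\Lambda$ reduced basis vectors have norm at most $Y$. Conversely, $\|v(a)\|\le Y$ implies
$$
\|a\|\le Y,\qquad|c(a)^{\mathsf T}Uh|\le3nY/W. \tag{3}
$$

Fix $a\notin\Lambda$ with $\|a\|\le Y$. Some entry of $c(a)^{\mathsf T}U$ is a nonzero algebraic integer whose conjugates have modulus at most $nYR$. Its field norm is a nonzero integer, so its modulus is at least $(nYR)^{1-\nu}$. Condition on all taps except the one multiplying this entry. Then (3) has probability at most $\pi\rho(3nYR)^{2\nu}/W^2$.

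There are at most $(3Y)^n$ such vectors $a$. The total probability is therefore at most $\pi\rho(3nYR)^{3n}/W^2\le\delta$.

Outside this event, the vectors $a$ kept in Step 2 lie in $\Lambda$ and span it over $\mathbb Q$. The corresponding $c(a)$ span the left kernel of $U$ over $\mathbb Q(\zeta)$, hence over $\mathbb C$. Thus $\hat V=V$.

In Step 3 the lattice has rank at most $2N$ and contains $q_k$. Its first reduced vector has norm at most $2^N\|q_k\|\le2^NNM$. By (2) this vector is a nonzero multiple of $q_k$, and the reference symbol fixes the scale. ∎

## Appendix B: Ranks of Krylov Matrices with Random Signs

Throughout this appendix, $\lambda=\sqrt2$.

### A. A Moment Inequality

**Lemma 1.** *Let $(r_j)_{j\le J}$ be integers with $r_j-r_{j-1}\ge s$. For integers $j\le J$ and $t_0\le t\le T$, let $\kappa_j(t)$ be adapted to a filtration $(\mathcal F_t)$, with increments $\xi_j(t)=\kappa_j(t+1)-\kappa_j(t)\in\{0,1\}$. Suppose that, for deterministic $\gamma_t\ge1$,*
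$$
\kappa_j(t_0)\le\max\{0.6s(J-j),\ t_0-r_j\}, \tag{4}
$$
$$
\mathbb P(\xi_j(t)=1\mid\mathcal F_t)\le\gamma_t\,\lambda^{\kappa_{j-1}(t)-\kappa_j(t)-(r_j-r_{j-1})}. \tag{5}
$$
*Then, for every integer $1\le\mu\le s/20$,*
$$
\mathbb E\,\lambda^{\mu\kappa_J(T)}\le(1+2^{-s/10})^{T-t_0}\Big(\prod_{t=t_0}^{T-1}\gamma_t\Big)\sum_{a=0}^\mu\lambda^{3a(\mu-a)+a(T-r_J)}.
$$

*Proof.* For $\mathbf j=(j_1\le\dots\le j_\mu)$ with $j_\mu\le J$, let $F_t(\mathbf j)=\mathbb E\prod_i\lambda^{\kappa_{j_i}(t)}$. Telescoping gives
$$
\prod_i\lambda^{\xi_{j_i}}\le1+\sum_i(\lambda^i-\lambda^{i-1})\xi_{j_i}.
$$
By (5), it follows that $F_{t+1}\le\gamma_t\mathcal TF_t$, where
$$
\mathcal TF(\mathbf j)=F(\mathbf j)+\sum_{[i,i']}(\lambda^{i'}-\lambda^{i-1})\,\lambda^{-(r_{j_i}-r_{j_i-1})}F(\mathbf j^{(i)}).
$$
The sum runs over the maximal blocks $j_i=\dots=j_{i'}$. The tuple $\mathbf j^{(i)}$ is obtained by lowering $j_i$ by one, and is still sorted.

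For $0\le a\le\mu$, let $\tau_a(\mathbf j)$ count the pairs $i\le a<i'$ with $j_i=j_{i'}$. Define
$$
\Phi_t^a(\mathbf j)=\lambda^{\,3\tau_a(\mathbf j)+\sum_{i\le a}(t-r_{j_i})+0.6s\sum_{i>a}(J-j_i)}.
$$
The difference $(t_0-r_j)-0.6s(J-j)$ decreases in $j$. So the indices $i$ at which the second term of (4) is the larger form an initial segment, and $F_{t_0}\le\sum_a\Phi^a_{t_0}$.

We now bound the contribution of each block $[i,i']$ to $\mathcal T\Phi_t^a/\Phi_t^a$.

- If $i'\le a$, then $\tau_a$ is unchanged and the contribution is $\lambda^{i'}-\lambda^{i-1}$.
- If $i\le a<i'$, then $\tau_a$ falls by $i'-a$. The contribution is $(\lambda^{i'}-\lambda^{i-1})\lambda^{-3(i'-a)}\le\lambda^a-\lambda^{i-1}$, because $\lambda^{u+1}-1\le\lambda^3(\lambda^u-1)$ for $u\ge1$.
- If $i>a$, then $\tau_a$ rises by at most $a$. These blocks together contribute at most $\lambda^{4\mu-0.4s}\le2^{-s/10}$.

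The first two types and the leading $1$ sum to at most $\lambda^a$. Hence
$$
\mathcal T\Phi^a_t\le(1+2^{-s/10})\Phi^a_{t+1}.
$$
Since $\mathcal T$ is linear and monotone, we may iterate this bound. Evaluating at $(J,\dots,J)$, where $\tau_a=a(\mu-a)$, proves the lemma. ∎

### B. The Rank Process

Let $\mathbb F$ be a field of characteristic different from $2$. Let $z_1,\dots,z_L\in\mathbb F$ be distinct and nonzero, fix $g_1,\dots,g_s\in\mathbb F^L$, and put $u_k=D_kg_k$. Call row $l$ *defective* if $g_{kl}=0$ for some $k\in\{1,\dots,s\}$, and let $t_0$ be the number of defective rows. Assume
$$
s\ge20\log L,\quad L\le1.1sK,\quad t_0\le L/2,\quad\#\{k:g_{kl}=0\}\le s/3\ \text{ for all }l. \tag{6}
$$

Let $U_j$ have columns $Z^iu_k$ for $0\le i<j$ and $1\le k\le s$. We also use the *augmented* matrix $U'_j$, which includes the shifts of one more vector $u_0=D_1g_0$. Note that $u_0$ shares its signs with $u_1$. Write $w=s$ in the plain case and $w=s+1$ in the augmented case.

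Reveal the signs one row at a time, starting with the defective rows. Let $\kappa_j(t)$ be $t$ minus the rank of the first $t$ revealed rows of $U_j$ (or $U'_j$). For $j\le0$, set $\kappa_j(t)=t-sj$.

For $j\ge0$, identify the kernel of these rows with the space $\mathcal N_j(t)$ of polynomial $w$-tuples $f$ of degree less than $j$ such that
$$
\sum_kf_k(z_l)u_{kl}=0\quad\text{for all revealed }l.
$$
If $z_*\in\mathbb F$ is not a revealed point, then evaluation at $z_*$ on $\mathcal N_j(t)$ has kernel $(z-z_*)\mathcal N_{j-1}(t)$. For $j\ge1$, its image therefore has dimension
$$
n_j=\dim\mathcal N_j(t)-\dim\mathcal N_{j-1}(t)=w-\kappa_{j-1}(t)+\kappa_j(t). \tag{7}
$$
The images at $z_*=0$ are nested, so $n_j$ is nondecreasing. Thus $\kappa_j(t)$ is convex and nonincreasing in $j\ge0$.

The next row $l$ increases $\kappa_j$ exactly when it annihilates $\mathcal N_j(t)$. This is a linear system in the fresh signs $\epsilon_{1l},\dots,\epsilon_{sl}$. A system of rank $r$ holds with probability at most $2^{-r}$, since $r$ of the signs are determined by the others.

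In the plain case, the rank is at least $n_j-\#\{k:g_{kl}=0\}$. In the augmented case, the coefficient vectors are
$$
\big(g_{0l}f_0(z_l)+g_{1l}f_1(z_l),\ g_{2l}f_2(z_l),\dots,g_{sl}f_s(z_l)\big),\qquad f\in\mathcal N_j(t), \tag{8}
$$
and on a non-defective row their rank is at least $n_j-1$. In both cases, for $t\ge t_0$,
$$
\mathbb P(\xi_j(t)=1\mid\mathcal F_t)\le\min\{1,\ 2^{\kappa_{j-1}(t)-\kappa_j(t)-s}\}\le\lambda^{\kappa_{j-1}(t)-\kappa_j(t)-s}. \tag{9}
$$
This bound is trivially true for $j\le0$ as well.

It remains to control the defective rows. Put $K_0=K-\lfloor K/(2s)\rfloor$, so that $t_0\le0.6sK_0$ by (6). Let $\mathcal E_0$ be the event that the defective rows of $U_{K_0}$ are independent.

While $t<t_0$ and $\kappa_{K_0}(t)=0$ in the plain process, monotonicity of $n_j$ gives
$$
n_{K_0}\ge\frac{\dim\mathcal N_{K_0}(t)}{K_0}=s-\frac t{K_0}\ge0.4s.
$$
The next system then has rank at least $0.4s-s/3=s/15$. Hence
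$$
\mathbb P(\mathcal E_0^c)\le L2^{-s/15}. \tag{10}
$$

On $\mathcal E_0$, both processes have $\kappa_J(t_0)=0$ for every $J\ge K_0$. Convexity gives $\kappa_j(t_0)\le t_0(J-j)/J\le0.6s(J-j)$ for $0\le j\le J$. So (4) holds on $\mathcal E_0$ whenever $J\ge K_0$ and $r_j=sj$ for $j\le0$.

**Lemma 2.** *Assume (6), and fix a row order with the defective rows first. For $J\ge K_0$ and $t_0\le T\le L$, the first $T$ rows of $U_J$ have rank $\min\{T,sJ\}$, except with probability at most $11(L2^{-s/15}+2^{-|T-sJ|/2})$.*

*Proof.* The rank deficiency is $X=\kappa_J(T)-\max\{T-sJ,0\}\ge0$. Apply Lemma 1 on $\mathcal E_0$ with $r_j=sj$, $\gamma_t=1$ and $\mu=1$. This gives
$$
\mathbb E[\lambda^X\mid\mathcal E_0]\le(1+2L2^{-s/10})(1+\lambda^{-|T-sJ|}).
$$
Now use $\mathbf 1_{X\ge1}\le(\lambda^X-1)/(\lambda-1)$ and (10). ∎

### C. Rejecting a False Codeword

Let $g_0$ be linearly independent of $g_1$. Consider the nonzero polynomial pairs $(f_0,f_1)$ with
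$$
f_0(Z)g_0+f_1(Z)g_1=0. \tag{11}
$$
Let $d(g_0)$ be the smaller of $K$ and the least degree of such a pair. Then $1\le d(g_0)\le K$.

**Lemma 3.** *Assume (6), and let $m$ be an integer with $20\le m\le s$ and $L\ge sK+m$. Define*
$$
\mathcal E=\mathcal E_0\cap\{\mathrm{rank}\,U_K=sK\}\cap\{\mathrm{rank}\,U_{K+1}\ge sK+m\}.
$$
*For fixed $g_0$ and $d=d(g_0)$,*
$$
\mathbb P\big(\mathcal E\cap\{\mathrm{range}\,U'_K=\mathrm{range}\,U_K\}\big)\le3s\,2^{d/2-md/320}.
$$

*Proof.* Use the augmented process, with $r_j=sj+\min\{j,d\}$ for $j\ge0$ and $r_j=sj$ for $j<0$.

*Step 1: verifying (5).* For $j\le0$ or $j>d$, condition (5) follows from (9). For $1\le j\le d$, by (7) it reads
$$
\mathbb P(\xi_j=1\mid\mathcal F_t)\le\gamma_t\lambda^{-n_j}.
$$
The first bound in (9) equals $\min\{1,2^{1-n_j}\}$. It gives this inequality with $\gamma_t=\lambda$ always, and with $\gamma_t=1$ unless $n_j=1$.

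To handle $n_j=1$, we choose the order of the non-defective rows adaptively. This does not affect the final ranks. Suppose that $\mathcal N_d(t)\ne0$ and at least $d$ rows remain. Take a nonzero $f\in\mathcal N_d(t)$ of least degree. It belongs to every nonzero $\mathcal N_j(t)$.

Some remaining row makes the vector (8) nonzero for this $f$:

- If $f_k\ne0$ for some $k\ge2$, then $f_k$ has fewer than $d$ roots.
- Otherwise, $f_0(Z)g_0+f_1(Z)g_1$ vanishes on the revealed rows, but is nonzero by the definition of $d$.

Reveal such a row next. Its signs are still uniform, so $\mathbb P(\xi_j=1\mid\mathcal F_t)\le1/2$ whenever $j\le d$ and $n_j=1$. Thus (5) holds with $\prod_t\gamma_t\le\lambda^d$.

*Step 2: a large corank.* Suppose the event in the lemma occurs. Multiplying by $Z$ shows that $U'_{K+1}$ and $U_{K+1}$ also have the same range. Hence
$$
\kappa_K(L)=L-sK\ge m,\qquad\kappa_K(L)-\kappa_{K+1}(L)\ge m.
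$$
Put $\Delta=\lfloor d/(2s)\rfloor$ and $J=K-\Delta\ge K_0$. By convexity,
$$
\kappa_J(L)\ge\alpha:=L-sK+\Delta m\ge\max\{m,\ md/(2s)\}.
$$
Moreover,
$$
\beta:=\alpha-(L-r_J)=\Delta m-s\Delta+\min\{J,d\}\ge d-s\Delta\ge d/2.
$$

*Step 3: the tail bound.* Let $\mu=\lfloor\min\{s,\max\{\alpha,\beta\}\}/20\rfloor\ge1$. By Lemma 1 and Markov's inequality,
$$
\mathbb P(\kappa_J(L)\ge\alpha\mid\mathcal E_0)\le3\lambda^d\sum_{a=0}^\mu\lambda^{3a(\mu-a)-a\beta-(\mu-a)\alpha}.
$$
Since $6\mu\le\max\{\alpha,\beta\}$, we have $3a(\mu-a)\le\frac12(a\beta+(\mu-a)\alpha)$. Each exponent in the sum is therefore at most
$$
-\tfrac12\mu\min\{\alpha,\beta\}\le-\tfrac1{80}\min\{\alpha\beta,\ s\alpha,\ s\beta\}\le-\tfrac1{160}md.
$$
The sum has at most $s$ terms, which proves the lemma. ∎

## Appendix C: Proof of Theorem 1

Put $g_k=Gq_k$. In part 2 we have $s\ge L/K\ge C_1\log L$, so regularity gives (6). Lemma 2 over $\mathbb C$, with $J=K$ and $T=L$, proves the claim.

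For part 1, we show that with probability at least $1-L^{-10}$ the matrix $U$ has full column rank and $S_k=\mathbb Cq_k$ for all $k$. Proposition 1 then completes the proof.

*Step 1: padding.* Let $m=\lceil C_0(1+N/K)\log L\rceil$. Add fictitious users, with all-ones $g_k$ and independent signs, until $s=\lfloor(L-m)/K\rfloor$. This only adds columns to $U$ and enlarges the spaces $S_k$, so it suffices to treat the padded system.

If $C_1\ge44C_0$, then $mK\le L/22$. Consequently $sK\ge10L/11$ and $s\ge20m$. Each row has at most $0.3L/K\le s/3$ zeros, so (6) holds.

*Step 2: reduction modulo a prime.* Let $\Pi$ be the product of the absolute field norms of all nonzero $g_{kl}$. Since $\Pi\le(N^2M)^{\nu sL}$, it has at most $L^C$ prime factors.

We claim that there is a prime $p\equiv1\pmod Q$ with $p\nmid\Pi$ and $p\le L^{C_2}$. Linnik's theorem [23] states that the least prime congruent to $1$ modulo $u\ge2$ is at most $u^C$. Apply it with $u=Qr$, where $r$ runs over the first $B$ primes. This yields primes $p\le P:=(2QB^2)^C$. Each arises from at most $\log P$ values of $r$, because $r$ divides $p-1$. Taking $B$ to be a large fixed power of $L$ gives more distinct primes than divide $\Pi$, and proves the claim.

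Map $\mathbb Z[\zeta]$ to $\mathbb F_p$ by sending $\zeta$ to an element of order $Q$. This map has three properties:

- The $z_l$ remain distinct and nonzero.
- Each nonzero $g_{kl}$ remains nonzero, since it divides its norm.
- $G$ remains injective, since $\Omega^{\mathsf H}H^{\mathsf T}G=LN\cdot I$ and $p\nmid LN$.

*Step 3: a union bound over $\mathbb F_p^N$.* Work over $\mathbb F_p$. Use (10), and apply Lemma 2 with $(J,T)=(K,L)$ and with $(J,T)=(K+1,sK+m)$. For large $C_0$, this gives $\mathbb P(\mathcal E^c)\le L^{-11}$.

Fix a genuine user, say user $1$. We count the $x\in\mathbb F_p^N\setminus\mathbb F_pq_1$ with $d(Gx)=d$.

For $d<K$, there are at most $p^{2d+2}$ pairs $(f_0,f_1)$ of degree $d$. In (11) we must have $f_0\ne0$, since $g_1$ has at least $L/2\ge K$ nonzero entries. The pair then determines $g_0=Gx$ outside at most $d$ coordinates. So there are at most $p^{3d+2}$ such $x$. For $d=K$ there are at most $p^N$. In both cases the count is at most $p^{5d(1+N/K)}$.

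By Lemma 3, the probability that $\mathcal E$ holds and some genuine user $k$ has a candidate outside $\mathbb F_pq_k$ is at most
$$
3s^2\sum_{d\ge1}\Big(\sqrt2\,p^{5(1+N/K)}2^{-m/320}\Big)^d.
$$
This is at most $L^{-11}$ once $C_0\ge320(5C_2+15)$.

*Step 4: return to $\mathbb C$.* Outside these events, $U$ has full column rank modulo $p$. Moreover, for each genuine $k$, the linear system
$$
Z^jA_kx=Uh^{(j)},\qquad0\le j<K, \tag{12}
$$
in the unknowns $(x,h^{(0)},\dots,h^{(K-1)})$ has a one-dimensional solution space modulo $p$.

A minor that is nonzero modulo $p$ is nonzero in $\mathbb C$. So over $\mathbb C$, the matrix $U$ has full column rank and the solution space of (12) has dimension at most one. Since $q_k\in S_k$, we conclude that $S_k=\mathbb Cq_k$. ∎

## Appendix D: Proof of Proposition 2

Write $q[a]$ for the entries of a message $q$. If row $l$ of $G$ is nonzero outside column $0$, then $\mathbb P((Gq)_l=0)\le1/M\le1/4$. Otherwise $(Gq)_l=G_{l0}q[0]\ne0$.

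Let $\bar s=\max\{s,L/K\}$. By Hoeffding's inequality, a given subcarrier has more than $0.3\bar s$ silent users with probability at most $e^{-\bar s/200}$.

Columns $1$ and $1+N/2$ of $H$ are orthogonal, so they differ in exactly $L/2$ rows. It suffices to show that a user is silent on such a row $l$ with probability at most $2^{-N/8}$.

For odd $a$, put $\theta_a=\sum_{r\text{ odd}}H_{lr}\omega^{ra}$. In the basis $1,\omega,\dots,\omega^{N/2-1}$ of $\mathbb Q(\omega)$, the coefficient of $\omega$ in $\theta_1$ is $H_{l1}-H_{l,1+N/2}$. Hence $\theta_1\ne0$.

Let $\psi$ be the automorphism $\omega\mapsto\omega^5$. Since $5^{N/8}\equiv1+N/2\pmod N$, the map $\sigma=\psi^{N/8}$ sends $\omega$ to $-\omega$. It fixes $\mathrm i$ and sends $\theta_1$ to $-\theta_1$. As $X^{N/8}+1$ is irreducible over $\mathbb Q$, the numbers $\psi^j\theta_1=\theta_{5^j}$, $0\le j<N/8$, are linearly independent over $\mathbb Q$.

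If $(Gq)_l=0$, then
$$
0=(Gq)_l-\sigma\big((Gq)_l\big)=2\sum_{a\text{ odd}}q[a]\,\theta_a.
$$
Condition on everything except the real parts of $q[5^j\bmod N]$, $0\le j<N/8$. At most one choice of these real parts solves the equation, and each is uniform on at least two values. The probability is thus at most $2^{-N/8}$. A union bound over users and rows finishes the proof. ∎

## Appendix E: Proof of Theorem 2

Each encoder entry takes any given value with probability at most $4^{-b}$. By the Schwartz–Zippel argument [24], a nonzero polynomial of degree $r$ in these entries vanishes with probability at most $r4^{-b}$. It therefore suffices to exhibit complex encoders at which the relevant minors are nonzero.

Suppose that $A_kq_k=\mathbf 1_{I_k}$ for disjoint row sets $I_k$ of size at most $K$. Then $U$ consists of Vandermonde blocks and has rank $\sum_k|I_k|$. Hence $\mathrm{rank}\,U=\min\{L,sK\}$, except with probability $L4^{-b}$. This proves the statement for $L\le sK$.

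Now let $L\ge sK+1$. Take $|I_k|=K$ for all $k$, and let $l_0$ be a row outside these sets. By Proposition 1, it remains to verify (2).

*Arbitrary $N$.* Fix $k$ and $x\notin\mathbb Cq_k$. We may also prescribe $A_kx=\mathbf 1_{\{l_0\}}$, and then $[U,\ A_kx]$ has rank $sK+1$. So $\mathbb P(x\in S_k)\le L4^{-b}$. Condition (2) involves at most $s(3\cdot2^NNM)^{2N}$ pairs $(k,x)$, and the union bound applies for the stated $b$.

*The case $N\le K+1$.* Fix $k$. Prescribe instead $A_kq_k=\mathbf 1_{I_k\cup\{l_0\}}$, and let $A_k$ map a complement of $\mathbb Cq_k$ injectively into the vectors supported on $I_k$. The matrix $U$ still has full column rank.

Suppose that a nonzero $x$ in this complement lies in $S_k$. For a suitable polynomial $f$ of degree less than $K$, the vector $f(Z)A_kx\in V$ has exactly one nonzero entry, located in $I_k$. But on the $K+1$ rows $I_k\cup\{l_0\}$, every element of $V$ is given by a polynomial of degree less than $K$. Such a polynomial cannot vanish at exactly $K$ of these points. Hence $S_k=\mathbb Cq_k$ for these encoders.

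The system (12) therefore has a minor of order $N-1+sK^2\le KL$ that is not identically zero. It follows that $S_k=\mathbb Cq_k$ for all $k$, except with probability $sKL4^{-b}\le L^24^{-b}$. ∎
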